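# Random Matrix Formulas for Multi-task Linear Regression Are Exact up to Three Samples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Precise analyses of multi-task linear regression replace a sum of sample covariance matrices by a deterministic matrix, defined through self-consistent equations. Existing justifications carry an error term that is small only under conditions on the dimension, the spectra or the regularization. We show that for Gaussian data the error term can be removed. The expected inverse of the pooled sample covariance matrix lies, in the positive semidefinite order, between the deterministic formulas with three more and three fewer samples per task. This holds for every dimension, every number of tasks and arbitrary covariances, including singular and non-commuting ones. The number three cannot be lowered below one. The same bounds hold for the training loss and for the Bayes risk of any Gaussian random-effect model. We deduce exponential tail bounds, a formula for the prediction loss of hard parameter sharing whose error involves no condition number, and a nearly optimal division of a sample budget among sources.

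## 1 Introduction

Hard parameter sharing (HPS) fits one set of parameters to the data of several tasks. Whether this helps a given task depends on the sample sizes and on how the covariances differ. Anonymous (2021), whose journal version is Yang et al. (2025), found the high-dimensional limit of the variance of HPS for two tasks. They used it to show that covariate shift can either help or hurt, and they observed that the limit is already accurate in dimension 200.

Their theorem assumes that the two covariances are within constant factors of each other and that one task has enough samples to be learned alone. These assumptions exclude natural cases. Complementary sources have singular covariances, output layers rescale the covariances by arbitrary factors, and there may be many small tasks. In this generality the ratio between the truth and the formula is unbounded. For one task with $p+1$ samples in dimension $p$, the formula is finite and the expected variance is infinite.

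This paper measures the error in samples instead. On that scale it is at most three per task, with no condition on the covariances.

### 1.1 Setup and Main Results

There are $t$ independent datasets $(X_i,Y_i)$. Dataset $i$ has $n_i$ independent samples with $x\sim N(0,\Sigma_i)$ in $\mathbb R^p$ and $y=x^\top\beta_i+\varepsilon$, where $\varepsilon\sim N(0,\sigma_i^2)$ is independent of $x$. The parameters $\Sigma_i\succeq0$, $\beta_i$ and $\sigma_i\ge0$ are arbitrary. The population loss of task $i$ is
$$R_i(\theta)=\mathbb E(x^\top\theta-y)^2=\sigma_i^2+\|\Sigma_i^{1/2}(\theta-\beta_i)\|^2 .$$
Given $Q\succeq0$ and $b\in\mathbb R^p$, we study
$$\ell=\inf_\theta\Big\{\theta^\top Q\theta-2b^\top\theta+\sum_{i=1}^t\|X_i\theta-Y_i\|^2\Big\},\qquad \hat\Sigma=Q+\sum_{i=1}^tX_i^\top X_i. \tag{1.1}$$
The minimizer is denoted by $\hat\theta$. For $Q=0$ and $b=0$ it is the HPS estimator. A shared layer $B$ with fixed output layers $A_i$ is also of this form, with $\theta=\operatorname{vec}(B)$ and covariates $A_i\otimes x$.

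For $\nu\in[0,\infty)^t$, the self-consistent equations are
$$m_i\big(1+\operatorname{Tr}[\Sigma_iK^{-1}]\big)=\nu_i\quad(1\le i\le t),\qquad K=Q+\sum_{i=1}^t m_i\Sigma_i. \tag{1.2}$$
We call $\nu$ *admissible* if there is a solution $m\ge0$ with $K\succ0$. This is automatic when $Q\succ0$. The solution is unique, and we write $m(\nu)$ and $K(\nu)$. For $t=2$ and $Q=0$, these are equations (3.5)–(3.6) of Anonymous (2021), with $m_i=(n_1+n_2)a_i$. The deterministic counterpart of $\ell$ is
$$\Lambda(\nu)=\min_\theta\Big\{\theta^\top Q\theta-2b^\top\theta+\sum_{i=1}^t m_i(\nu)R_i(\theta)\Big\}.$$

**Main results.** Write $n\pm3$ for the vector of sample sizes with every entry changed by three. Our first result (Theorem 2.1) is
$$\Lambda(n-3)\le\mathbb E\,\ell\le\Lambda(n+3),\qquad K(n+3)^{-1}\preceq\mathbb E\,\hat\Sigma^{-1}\preceq K(n-3)^{-1}.$$
Theorem 2.3 extends it to higher moments. Our second result (Theorem 3.1) gives the full prediction loss of HPS under simultaneous covariate and model shifts. We highlight three consequences.

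*Interpolation (Example 2.5).* The bounds survive the ridgeless limit and determine the expected projection onto the span of the data.

*Random effects (Example 3.2).* The Bayes risk of every task is determined up to three samples per task, for any Gaussian prior.

*Sample allocation (Corollary 3.3).* One convex program determines the best mixture of sources at every budget, up to $7t$ samples.

**Proof techniques.** We pass through an intermediate model in which the law of the data is reweighted by $\det\hat\Sigma$. Its expected loss is a ratio of two polynomials, which a barrier argument locates within one sample per task of $\Lambda$. We then couple the intermediate model with the original data from above and from below, at a cost of two samples per task.

### 1.2 Related Work

Equations of the form (1.2) are classical for sums of sample covariance matrices (Couillet et al., 2011). They also appear as approximations to Gaussian process learning curves (Sollich, 1999; Ashton and Sollich, 2012). Quantitative results with bounded spectra include Knowles and Yin (2017) and Yang et al. (2025). For one distribution, Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove dimension-free bounds whose errors depend on the effective rank and the regularization. Song et al. (2024) and Wu et al. (2026) study regression on mixtures of datasets. Several of these works allow non-Gaussian covariates, which our main theorem does not. To our knowledge, no earlier result bounds the error by a constant number of samples for all covariances and penalties, even when $t=1$.

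The closest work concerns determinantal designs. Dereziński et al. (2019) studied volume-rescaled sampling and used the fact that it adds two degrees of freedom to a single unpenalized Wishart matrix. Dereziński et al. (2020a) built a determinantal surrogate for one task on which the random matrix formulas are exact, and showed that it is asymptotically consistent with independent sampling. For Gaussian data, we obtain a two-sided comparison at every finite size.

Our polynomials and the idea of tracking their logarithmic derivatives come from Marcus et al. (2015). We replace their barrier step by one based on a theorem of Darroch (1964). Our eigenvalue coupling uses the Markov chain method of Holley (1974).

**Organization.** Section 2 states the finite-sample bounds. Section 3 applies them to prediction. Section 4 concludes, and Appendices A–D contain the proofs.

**Notations.** Vector inequalities are coordinatewise. The vector $n+c$ has entries $n_i+c$, and negative sample sizes are read as zero. We write $\preceq$ for the positive semidefinite order. The law of $Z^\top Z$ for a standard Gaussian $n\times k$ matrix $Z$ is $\mathcal W_k(n)$. The letter $C$ and the symbol $O(\cdot)$ hide only absolute constants.

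## 2 A Finite-sample Law for Pooled Data

**Theorem 2.1.** *If $n-3$ is admissible, then $\hat\Sigma$ is almost surely invertible, and*
$$\Lambda(n-3)\le\mathbb E\,\ell\le\Lambda(n+3), \tag{2.1}$$
$$K(n+3)^{-1}\preceq\mathbb E\,\hat\Sigma^{-1}\preceq K(n-3)^{-1}. \tag{2.2}$$

**Comparison to single-task learning.** For $t=1$, $Q=0$ and $\Sigma_1\succ0$, we have $m(\nu)=\nu-p$. The inverse Wishart formula gives
$$\mathbb E\,\hat\Sigma^{-1}=\frac{\Sigma_1^{-1}}{n-p-1}=K(n-1)^{-1}.$$
Hence three cannot be replaced by a number below one. Some distributional assumption is also necessary: with random sign entries and $p\ge2$, the matrix $X^\top X$ is singular with positive probability for every $n$.

**How large is the gap?** It is controlled by the smallest effective sample size, $\mu=\min_i m_i(n)$.

**Lemma 2.2.** *(a) Solutions of (1.2) are unique, and every $\nu$ is admissible if $Q\succ0$. If $\nu$ is admissible and $\nu'\ge\nu$, then $\nu'$ is admissible and $m(\nu')\ge m(\nu)$.*

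*(b) If $n$ is admissible and $0\le c<\mu$, then $n-c$ is admissible, and*
$$m(n-c)\ge(1-c/\mu)\,m(n),\qquad m(n+c)\le(1+c/\mu)\,m(n).$$

For $\mu>3$, it follows that
$$\frac{K(n)^{-1}}{1+3/\mu}\preceq\mathbb E\,\hat\Sigma^{-1}\preceq\frac{K(n)^{-1}}{1-3/\mu}.$$
Under the assumptions of Anonymous (2021), $\mu$ has order $p$. Their variance formula therefore has relative error $O(1/\mu)$ in expectation for Gaussian data, which accounts for its accuracy in moderate dimensions.

Higher moments obey similar bounds. For a test covariance $\Sigma_0\succeq0$ with $\Sigma_0\ne0$, put
$$V=\operatorname{Tr}[\Sigma_0\hat\Sigma^{-1}],\qquad v(\nu)=\operatorname{Tr}[\Sigma_0K(\nu)^{-1}].$$
When $Q=0$ and all noise variances equal $\sigma^2$, the variance of HPS is $\sigma^2V$.

**Theorem 2.3.** *Let $k\ge1$ be an integer and $c=4k-1$. If $n-c$ is admissible, then*
$$\mathbb E V^k\le v(n-c)^k,\qquad \mathbb EV^{-k}\le v(n+c)^{-k},$$
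*and for $b=0$ also $\mathbb E\,\ell^k\le\Lambda(n+c)^k$. If $n$ is admissible and $\mu>3$, then for $0<\delta\le1$,*
$$\mathbb P\big(|V/v(n)-1|\ge\delta\big)\le3e^{-\delta^2\mu/48}. \tag{2.3}$$

For the intermediate model, Gaussianity is unnecessary. Define *volume sampling* by
$$\mathbb E_n^{\rm vol}F=\frac{\mathbb E[F\det\hat\Sigma]}{\mathbb E\det\hat\Sigma}.$$

**Theorem 2.4.** *Let $Q\succ0$. Let each task have any law for $(x,y)$ with finite second moments, and put $\Sigma_i=\mathbb Exx^\top$ and $R_i(\theta)=\mathbb E(x^\top\theta-y)^2$. Then*
$$\Lambda(n-1)\le\mathbb E_n^{\rm vol}\ell\le\Lambda(n+1),\qquad K(n+1)^{-1}\preceq\mathbb E_n^{\rm vol}\hat\Sigma^{-1}\preceq K(n-1)^{-1}.$$

In particular, given any $t$ finite pools of covariates, one can select $n_i$ points from pool $i$, allowing repetition, so that $V\le v(n-1)$.

**Example 2.5 (Interpolation).** Let $t=1$, $\Sigma\succ0$ and $3<n<p-3$. Define $\kappa_\pm>0$ by $\operatorname{Tr}[\Sigma(\Sigma+\kappa_\pm\mathrm{Id})^{-1}]=n\pm3$. Take $Q=\lambda\,\mathrm{Id}$ in (2.2), multiply by $\lambda$ and let $\lambda\downarrow0$. Since $\lambda/m(n\pm3)\to\kappa_\pm$,
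$$\kappa_+(\Sigma+\kappa_+\mathrm{Id})^{-1}\preceq\mathbb E[\mathrm{Id}-X^+X]\preceq\kappa_-(\Sigma+\kappa_-\mathrm{Id})^{-1}.$$
The middle matrix determines the mean of the minimum-norm interpolator and the error of Gaussian low-rank approximation. Dereziński et al. (2020b) approximate it with an error depending on the stable rank. The bound above holds for every spectrum.

**Proof overview.** Equation (1.2) says that $\nu_i=m_i(1+\partial_iP/P)$ at $z=m$, where $P(z)=\det(Q+\sum_iz_i\Sigma_i)$. Averaging over dataset $i$ amounts to applying $(1+\partial_i)^{n_i}$ and moving $z_i$ from $m_i$ to zero. With one spare sample, this operation moves all logarithmic derivatives in the same direction, so the tasks can be processed in turn (Appendix B).

For Gaussian data, the Cauchy–Binet formula writes the reweighting as a mixture. In each component, some columns gain two degrees of freedom while the number of rows stays fixed. Adding two rows dominates this change. For the reverse comparison, we show that four degrees of freedom can be removed from those columns by a perturbation of rank two (Appendix C).

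## 3 Prediction Loss: Covariate Shifts and Model Shifts

Let $b=0$, let $n$ be admissible, and abbreviate $m=m(n)$, $K=K(n)$ and $\Lambda=\Lambda(n)$. Put $\theta^\star=K^{-1}\sum_im_i\Sigma_i\beta_i$. Define $r_1,\dots,r_t$ by the linear system
$$r_i=R_i(\theta^\star)+\sum_{j=1}^t\frac{m_j^2}{n_j}\operatorname{Tr}[\Sigma_iK^{-1}\Sigma_jK^{-1}]\,r_j. \tag{3.1}$$

**Theorem 3.1.** *If $\mu\ge64$, then (3.1) has a unique solution, and for every task $i$,*
$$\big|\mathbb ER_i(\hat\theta)-r_i\big|\le\frac{C}{\sqrt\mu}\cdot\frac{n_i\Lambda}{m_i^2}.$$

The first term of (3.1) is the noise plus the bias of the compromise model $\theta^\star$. The second is the fluctuation caused by both label noise and model shift. For fixed $t$, bounded losses and $m_i\asymp n_i\asymp p$, the error has order $p^{-1/2}$. For one unpenalized task with $\Sigma_1\succ0$, the factor $n\Lambda/m^2$ equals $r$, so the relative error is $O((n-p)^{-1/2})$ however large $p$ is.

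Yang et al. (2025) left the bias under arbitrary simultaneous shifts open. Our contribution here is the error bound, which has no dependence on condition numbers.

For the Bayes estimator, the three-sample bound covers the entire loss.

**Example 3.2 (Random effects).** Let $\beta_i=J_i\theta$ with $\theta$ standard Gaussian and fixed matrices $J_i$. This describes every centered Gaussian prior on the tasks, including the shared-plus-specific model of Anonymous (2021). Assume $\sigma_i>0$, and form (1.2) with $Q=\mathrm{Id}$ and covariances $J_i^\top\Sigma_iJ_i/\sigma_i^2$. The posterior covariance of $\theta$ is the corresponding $\hat\Sigma^{-1}$. By (1.2) and (2.2), for $n_i>3$ the Bayes prediction error of task $i$ satisfies
$$\sigma_i^2\,\frac{n_i+3}{m_i(n+3)}\le\mathbb ER_i(\hat\beta_i^{\rm Bayes})\le\sigma_i^2\,\frac{n_i-3}{m_i(n-3)}.$$

**How should a sample budget be divided?** Suppose that $Q=0$, that all tasks share $\beta$ and $\sigma>0$, and that $\Sigma_0\succ0$ and $\sum_i\Sigma_i\succ0$. The expected excess loss on the target is $\sigma^2\,\mathbb EV$, with $V=\infty$ for singular $\hat\Sigma$. Let $w$ minimize the convex function $\operatorname{Tr}[\Sigma_0\Sigma_w^{-1}]$ over probability vectors, where $\Sigma_w=\sum_iw_i\Sigma_i$. Let $v_\star$ be the minimum value.

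**Corollary 3.3.** *Let $N>p+4t$. Every allocation of at most $N$ samples has $\mathbb EV\ge v_\star/(N-p+3t)$. The allocation*
$$n_i=3+\Big\lceil w_i\operatorname{Tr}[\Sigma_i\Sigma_w^{-1}]+(N-p-4t)\,w_i\Big\rceil$$
*uses at most $N$ samples and has $\mathbb EV\le v_\star/(N-p-4t)$.*

Thus the first $p$ samples should be divided according to the numbers $w_i\operatorname{Tr}[\Sigma_i\Sigma_w^{-1}]$. Only the remainder should follow the classical design weights $w$. The distinction matters when sources observe disjoint blocks of coordinates: the classical allocation $n_i=Nw_i$ has infinite loss whenever $Nw_i$ is below the dimension of block $i$.

## 4 Conclusions and Discussions

For Gaussian data, the self-consistent equations determine the expected variance, training loss and Bayes risk up to three samples per task. Three questions remain open. First, the best constant lies between one and three. Second, the prediction loss of HPS under model shift is not monotone in the sample sizes, and our bound for it has an error term. Third, we treat fixed output layers and independent Gaussian samples. It would be useful to find the right statement for trained output layers and for other distributions.

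## A Proof of Lemma 2.2

For $m\ge0$ with $K_Q(m):=Q+\sum_im_i\Sigma_i\succ0$, put $N_i^Q(m)=m_i(1+\operatorname{Tr}[\Sigma_iK_Q(m)^{-1}])$.

**Claim A.1.** *If $Q\preceq Q'$ and $N^Q(m)\le N^{Q'}(m')$, then $m\le m'$.*

*Proof.* If $m_i'=0$, then $m_i=0$. Suppose that the largest ratio $c=m_i/m_i'$ among the other indices exceeds one. Then $K_Q(m)\preceq cK_{Q'}(m')$. At a maximizing index,
$$m_i\operatorname{Tr}[\Sigma_iK_Q(m)^{-1}]\ge m_i'\operatorname{Tr}[\Sigma_iK_{Q'}(m')^{-1}].$$
Adding $m_i>m_i'$ contradicts the hypothesis. ∎

The claim gives uniqueness and monotonicity. For $Q\succ0$, existence follows from Brouwer's theorem applied to $m\mapsto(\nu_i/(1+\operatorname{Tr}[\Sigma_iK_Q(m)^{-1}]))_i$ on $\prod_i[0,\nu_i]$.

For general $Q$, let $m^\lambda$ and $K^\lambda$ solve (1.2) with penalty $Q+\lambda\,\mathrm{Id}$. By the claim, $m^\lambda$ decreases as $\lambda\downarrow0$. Passing to the limit in (1.2) shows:

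$$\text{if }(K^\lambda)^{-1}\text{ stays bounded, then }\nu\text{ is admissible and }m^\lambda\to m(\nu). \tag{A.1}$$

The hypothesis of (A.1) holds whenever some $m^0$ has $K_Q(m^0)\succ0$ and $N^Q(m^0)\le\nu$, because then $m^\lambda\ge m^0$. This completes (a), and shows that $m^\lambda\to m(\nu)$ for every admissible $\nu$.

For (b), let $m=m(n)$. If $0<s\le1$, then $K_Q(sm)\succeq sK_Q(m)$, so $N_i^Q(sm)\le n_i+(s-1)m_i$. For $s\ge1$ both inequalities reverse. Take $s=1\mp c/\mu$, and use (A.1) and Claim A.1. ∎

## B Proof of Theorem 2.4

### B.1 One task

For an integer $n\ge0$ and a polynomial $h(s)$, write $\mathcal Th=((1+\partial_s)^nh)(0)$.

**Lemma B.1.** *Let $\pi(s)=c\prod_a(s+\lambda_a)$ with $c,\lambda_a>0$, and let*
$$g(s)=\alpha+\gamma s-\sum_a\frac{w_a}{s+\lambda_a},\qquad\alpha\in\mathbb R,\quad\gamma,w_a\ge0. \tag{B.1}$$
*For $m\ge0$, put $\nu=m(1+\pi'(m)/\pi(m))$. If $m=0$ or $\nu\le n-1$, then $\mathcal T(g\pi)/\mathcal T\pi\ge g(m)$. If $\nu\ge n+1$, then $\mathcal T(g\pi)/\mathcal T\pi\le g(m)$.*

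*Proof.* Let $h$ be $\pi$ or one of the polynomials $\pi_a=\pi/(s+\lambda_a)$. Expand $e^sh(s)=\sum_{j\ge0}c_js^j$, where $c_j>0$, and put $c_{-1}=0$. Since $\mathcal Th=\partial_s^n(e^sh)(0)=n!\,c_n$,
$$\rho(h):=\frac{\mathcal T(sh)}{\mathcal Th}=\frac{c_{n-1}}{c_n}\ge0.$$
We have $\mathcal T\pi=(\rho(\pi_a)+\lambda_a)\mathcal T\pi_a$, so
$$\frac{\mathcal T(g\pi)}{\mathcal T\pi}=\alpha+\gamma\rho(\pi)-\sum_a\frac{w_a}{\rho(\pi_a)+\lambda_a}.$$
It therefore suffices to compare each $\rho(h)$ with $m$. The case $m=0$ is immediate.

For $m>0$, let $Z$ have $\mathbb P(Z=j)\propto c_jm^j$. Its generating function shows that $Z$ is a sum of independent variables: a Poisson variable of mean $m$, and a Bernoulli variable of mean $m/(m+\lambda_a)$ for each factor of $h$. Hence
$$\nu-1\le\mathbb EZ\le\nu,\qquad\rho(h)=m\,\frac{\mathbb P(Z=n-1)}{\mathbb P(Z=n)}.$$
Darroch's theorem states that a sum of independent Bernoulli variables is unimodal, with every mode at distance less than one from its mean. Thus $\mathbb EZ\le n-1$ implies $\mathbb P(Z=n-1)\ge\mathbb P(Z=n)$, and $\mathbb EZ\ge n$ implies the reverse. These implications extend to our $Z$ by approximating the Poisson variable with binomial variables of the same mean. So $\rho(h)\ge m$ when $\nu\le n-1$, and $\rho(h)\le m$ when $\nu\ge n+1$. ∎

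### B.2 Many tasks

Let $\tilde\Sigma_i$ be the second moment matrix of $(x,y)$ in task $i$. Put
$$W_i=[X_i,Y_i]^\top[X_i,Y_i],\qquad\tilde Q=\begin{pmatrix}Q&b\\b^\top&0\end{pmatrix},$$
$$P(z)=\det\Big(Q+\sum_iz_i\Sigma_i\Big),\qquad\tilde P(z)=\det\Big(\tilde Q+\sum_iz_i\tilde\Sigma_i\Big).$$
By the Schur complement formula,
$$\ell=\frac{\det(\tilde Q+\sum_iW_i)}{\det\hat\Sigma},\qquad\Lambda(\nu)=\frac{\tilde P(m(\nu))}{P(m(\nu))}.$$
For a random vector $x$ with second moment $\Sigma$ and a fixed matrix $M$,
$$\mathbb E\det(M+xx^\top)=\det M+\operatorname{Tr}[\Sigma\operatorname{adj}M]=(1+\partial_s)\det(M+s\Sigma)\big|_{s=0}.$$
Let $D_k=\prod_{i\le k}(1+\partial_i)^{n_i}$. Applying this identity to one sample at a time gives
$$\mathbb E_n^{\rm vol}\ell=\frac{D_t\tilde P(0)}{D_tP(0)}. \tag{B.2}$$
It also gives $D_kP(z)\ge\det Q>0$ for real $z\ge0$.

Let $\mathcal F=\{\tilde P,-\partial_1P,\dots,-\partial_tP\}$.

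**Claim B.2.** *Fix $k$ and $F\in\mathcal F$. Fix all variables except one, called $s$, at nonnegative values. Then $\pi=D_kP$ and $g=D_kF/D_kP$ have the form required in Lemma B.1.*

*Proof.* Call a polynomial stable if it has no zero with all variables in the open upper half-plane $\mathbb H$. With $e$ the last coordinate vector,
$$\tilde P(z)+uP(z)=\det\Big(\tilde Q+\sum_iz_i\tilde\Sigma_i+uee^\top\Big).$$
This polynomial is stable in $(z,u)$. Indeed, for a null vector $\xi$ of the matrix, the imaginary part of the quadratic form forces $\tilde\Sigma_i\xi=0$ and $e^\top\xi=0$. Then $\tilde Q\xi=0$, and $Q\succ0$ gives $\xi=0$. The same argument shows that $P$ is stable.

If $H$ is stable and $z$ has all coordinates in $\mathbb H$, then $\partial_iH/H$ is a sum of terms $1/(z_i-\zeta)$ with $\operatorname{Im}\zeta\le0$. This sum is either empty or has negative imaginary part. In particular, $(1+\partial_i)H$ is stable.

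Consequently $D_kP$ and $D_k\tilde P+uD_kP$ are stable. The first fact gives $\operatorname{Im}(D_kF/D_kP)\ge0$ on $\mathbb H^t$ for $F=-\partial_jP$, and the second gives it for $F=\tilde P$.

The restriction $\pi$ is positive on $[0,\infty)$. By Hurwitz's theorem it has no zero in $\mathbb H$, so all its roots are real and negative. By continuity, $\operatorname{Im}g\ge0$ on $\mathbb H$. A real rational function with this property has simple poles with negative residues, and its polynomial part is affine with nonnegative slope. The poles of $g$ are roots of $\pi$, which proves (B.1). ∎

*Proof of Theorem 2.4.* Let $m=m(n-1)$. For $0\le k\le t$, put
$$z^{(k)}=(0,\dots,0,m_{k+1},\dots,m_t),\qquad\phi_k(F)=\frac{D_kF(z^{(k)})}{D_kP(z^{(k)})}.$$
We prove by induction on $k$ that $\phi_k(F)\ge\phi_{k-1}(F)$ for all $F\in\mathcal F$.

Restrict $\pi=D_{k-1}P$ and $g=D_{k-1}F/\pi$ to the line $(0,\dots,0,s,m_{k+1},\dots,m_t)$. The previous steps, applied to $-\partial_kP$, give
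$$\frac{\pi'(m_k)}{\pi(m_k)}=-\phi_{k-1}(-\partial_kP)\le-\phi_0(-\partial_kP)=\operatorname{Tr}[\Sigma_kK(n-1)^{-1}].$$
By (1.2), either $m_k=0$ or $m_k(1+\pi'(m_k)/\pi(m_k))\le n_k-1$. Lemma B.1 with $n=n_k$ yields
$$\phi_k(F)=\frac{\mathcal T(g\pi)}{\mathcal T\pi}\ge g(m_k)=\phi_{k-1}(F).$$
By (B.2), $\mathbb E_n^{\rm vol}\ell=\phi_t(\tilde P)\ge\phi_0(\tilde P)=\Lambda(n-1)$.

With $m=m(n+1)$, the same induction runs with every inequality reversed, using the second case of Lemma B.1. It gives $\mathbb E_n^{\rm vol}\ell\le\Lambda(n+1)$.

Finally, set all labels to zero. Then $\ell=-b^\top\hat\Sigma^{-1}b$ and $\Lambda(\nu)=-b^\top K(\nu)^{-1}b$. Since $b$ is arbitrary, the matrix bounds follow. ∎

## C Proofs of Theorems 2.1 and 2.3

### C.1 Interlacing Wishart spectra

For an integer $a\ge0$, put $\omega(s)=s^{(a-1)/2}e^{-s/2}$. The squared singular values $x_1>\dots>x_k$ of a standard Gaussian $k\times(k+a)$ matrix have density proportional to
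$$\prod_{i<j}(x_i-x_j)\prod_i\omega(x_i).$$
Call this law $\mathrm{Lag}(k,a)$.

**Lemma C.1.** *A vector $x\sim\mathrm{Lag}(k,a)$ can be coupled with $y$ so that*
$$y_1\ge x_1\ge y_2\ge\dots\ge x_k\ge y_{k+1}, \tag{C.1}$$
*in each of two cases:*

*(i) $y\sim\mathrm{Lag}(k+1,a)$;*

*(ii) $(y_1,\dots,y_k)\sim\mathrm{Lag}(k,a+2)$ and $y_{k+1}=0$.*

*Proof.* In both cases, the density of $y$ is proportional to $\prod_{i<j\le k+1}(y_i-y_j)$ times one factor $\omega$ for each random coordinate. In case (ii) we regard $y_{k+1}$ as a particle frozen at zero.

Restrict both densities to strictly ordered configurations on the grid $\{\delta,2\delta,\dots,M\delta\}$, and normalize. Let a mobile particle at $s$ jump to a grid point $s\pm\delta$ at rate
$$\bigg[\frac{\omega(s\pm\delta)}{\omega(s)}\prod_r\Big(1\pm\frac{\delta}{s-r}\Big)\bigg]^{1/2}, \tag{C.2}$$
where $r$ runs over the other particles of its own configuration. Each factor is nonnegative, and the rate vanishes if the destination is occupied. The rate is the square root of the ratio of the new and old probabilities. Each of the two chains is therefore reversible for its discretized law, and each is irreducible.

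Run the chains together on the set (C.1). A particle shares its site with at most one particle of the other configuration. Two particles at the same site jump together in each direction at the smaller of their rates, and the faster one jumps alone at the difference. All other jumps are independent. A joint jump preserves (C.1), because all other particles are at distance at least $\delta$. A single jump can violate (C.1) only at a shared site. There are two cases.

*Case $x_i=y_i=s$.* For $j\ne i$, pair $x_j$ with $y_j$. They lie on the same side of $s$, and $y_j\ge x_j$, so
$$\frac1{s-y_j}\ge\frac1{s-x_j}.$$
The unpaired particle has $1/(s-y_{k+1})>0$. By (C.2), $y_i$ jumps up at least as fast as $x_i$ and jumps down at most as fast. Hence $y_i\ge x_i$ is preserved.

*Case $x_i=y_{i+1}=s$.* For $j\ne i$, pair $x_j$ with $y_{j+1}$. They lie on the same side of $s$, and $1/(s-y_{j+1})\le1/(s-x_j)$. The unpaired particle has $1/(s-y_1)<0$. Both rate comparisons reverse, so $x_i\ge y_{i+1}$ is preserved.

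The joint chain has a stationary law on the finite set (C.1). Its marginals are stationary for the two chains, so they equal the discretized laws. Let $\delta\to0$ and $M\delta\to\infty$. The marginals converge weakly by dominated convergence; for $a=0$, the singularity $s^{-1/2}$ is integrable. Any subsequential limit of the couplings satisfies the closed condition (C.1). ∎

**Lemma C.2.** *Let $n\ge3$ and $1\le k\le n$. There is a coupling of $S\sim\mathcal W_k(n+2)$ and $S'\sim\mathcal W_k(n-2)$ in which $S-S'$ is positive semidefinite of rank at most two.*

*Proof.* The laws of their nonzero eigenvalues are connected by two applications of Lemma C.1:
$$\begin{aligned}
k\le n-2:&\quad\mathrm{Lag}(k,n+2-k)\to\mathrm{Lag}(k,n-k)\to\mathrm{Lag}(k,n-2-k),\\
k=n-1:&\quad\mathrm{Lag}(k,3)\to\mathrm{Lag}(k,1)\to\mathrm{Lag}(k-1,1),\\
k=n:&\quad\mathrm{Lag}(k,2)\to\mathrm{Lag}(k-1,2)\to\mathrm{Lag}(k-2,2).
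\end{aligned}$$
Pad each spectrum with zeros to length $k$. Each step then has $y_1\ge x_1\ge\dots\ge y_k\ge x_k$. For any such pair there is a vector $\xi$ such that $\operatorname{diag}(x)+\xi\xi^\top$ has spectrum $y$ (Horn and Johnson, 2013, Section 4.3).

Conjugate both matrices by one independent Haar orthogonal matrix. This couples the two orthogonally invariant matrix laws with a positive semidefinite difference of rank at most one. Gluing the two steps along their common marginal proves the lemma. ∎

### C.2 Removing the determinant

A *determinantal weight* is a finite positive combination of functions
$$\det\Big(M+B\big(\textstyle\sum_iW_i\big)B^\top\Big),$$
where $M\succ0$ and $B$ are fixed. Write $\mathbb E_n$ for expectation with sample sizes $n$, and $\mathbb E_n^hF=\mathbb E_n[hF]/\mathbb E_nh$.

**Proposition C.3.** *Let $h$ be a determinantal weight. Let $F(W_1,\dots,W_t)$ be bounded below and nondecreasing in each argument for $\preceq$. Then*
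$$\mathbb E_{n-2}F\le\mathbb E_n^hF\le\mathbb E_{n+2}F.$$
*For nonincreasing $F\ge0$ the inequalities reverse.*

*Proof.* First consider one task and one determinant. Write $[X,Y]=Z\tilde\Sigma^{1/2}$, where $Z$ is a standard Gaussian $n\times d$ matrix and $d=p+1$. The weight is proportional to $\det(\mathrm{Id}+Z\Gamma Z^\top)$ for a fixed $\Gamma\succeq0$. In an orthonormal basis where $\Gamma$ is diagonal, the Cauchy–Binet formula gives
$$\det(\mathrm{Id}+Z\Gamma Z^\top)=\sum_{|J|\le n}\Big(\prod_{j\in J}\Gamma_{jj}\Big)\det(Z_J^\top Z_J).$$
The weighted law is thus a mixture over column sets $J$.

Fix $J$ and put $k=|J|$. In this component $Z=[T,U]$, where $U$ is standard Gaussian and independent of the $n\times k$ matrix $T$. The Wishart density shows that $T^\top T\sim\mathcal W_k(n+2)$. By rotational invariance of $U$, the law of $Z^\top Z$ depends on $T$ only through the law of $T^\top T$. We construct two couplings.

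*From above.* Take a standard Gaussian $(n+2)\times d$ matrix $Z_+=[T_+,U_+]$. Since $k\le n$, we can choose an $n\times(n+2)$ matrix $O$, depending only on $T_+$, whose rows are orthonormal and span a space containing the columns of $T_+$. Then $(OT_+)^\top OT_+=T_+^\top T_+$, and $OU_+$ is standard Gaussian and independent of $T_+$. So the Gram matrix of $OZ_+$ has the law of $Z^\top Z$. It is dominated by $Z_+^\top Z_+\sim\mathcal W_d(n+2)$.

*From below.* The cases $n\le2$ and $k=0$ are immediate. Otherwise take $S,S'$ from Lemma C.2. Choose an $(n-2)\times k$ matrix with Gram matrix $S'$ and a $2\times k$ matrix with Gram matrix $S-S'$. Stack them to form $T$, and append an independent standard Gaussian block $U$. The Gram matrix of $[T,U]$ has the law of $Z^\top Z$. It dominates the Gram matrix of the first $n-2$ rows, whose law is $\mathcal W_d(n-2)$.

This proves the proposition for one task, and hence for mixtures of such weights.

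For several tasks, condition on $W_1,\dots,W_{i-1}$ under $\mathbb E_n^h$. The conditional law of $W_i$ is its original law reweighted by the average of $h$ over independent unweighted $W_{i+1},\dots,W_t$. This is a mixture of weights $\det(M'+BW_iB^\top)$ with $M'\succ0$. The conditional law therefore lies, in stochastic order, between the unweighted laws with $n_i-2$ and $n_i+2$ samples. These two laws do not depend on the conditioning. Replace $W_t,W_{t-1},\dots,W_1$ in turn by independent unweighted matrices. Integrating out an independent matrix preserves monotonicity in the others, so each replacement changes the expectation in the required direction. ∎

### C.3 Completing the proofs

*Proof of Theorem 2.1.* Let $Q\succ0$. The loss $\ell$ is nondecreasing in each $W_i$ and is at least $-b^\top Q^{-1}b$. Proposition C.3 and Theorem 2.4 give
$$\Lambda(n-3)\le\mathbb E_{n-2}^{\rm vol}\ell\le\mathbb E_n\ell\le\mathbb E_{n+2}^{\rm vol}\ell\le\Lambda(n+3).$$
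A task with $n_i<2$ has $W_i=0$ under $\mathbb E^{\rm vol}_{n-2}$, so the second inequality holds in that case too. Setting the labels to zero gives (2.2).

For singular $Q$, apply these bounds to $Q+\lambda\,\mathrm{Id}$ and let $\lambda\downarrow0$. The deterministic quantities converge by Appendix A, and the random ones converge monotonically. The finite limit in (2.2) shows that $\hat\Sigma$ is almost surely invertible. ∎

*Proof of Theorem 2.3.* By the same limit, we may assume $Q\succ0$. Let $h=\det\hat\Sigma$ and $h'=hV=\operatorname{Tr}[\Sigma_0\operatorname{adj}\hat\Sigma]$. For a unit vector $\xi$, the quantity $\xi^\top(\operatorname{adj}\hat\Sigma)\xi$ is the determinant of the compression of $\hat\Sigma$ to $\xi^\perp$. So $h'$ is also a determinantal weight, and
$$\mathbb E^h[VF]=\mathbb E^hV\cdot\mathbb E^{h'}F.$$
Since $V$ is nonincreasing, Proposition C.3 and Theorem 2.4 give
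$$\mathbb E_nV^k\le\mathbb E_{n-2}^hV^k=\mathbb E_{n-2}^hV\cdot\mathbb E_{n-2}^{h'}V^{k-1}\le v(n-3)\,\mathbb E_{n-4}V^{k-1},$$
$$\mathbb E_nV^{-k}\le\mathbb E_{n+2}^{h'}V^{-k}=\frac{\mathbb E_{n+2}^hV^{-(k-1)}}{\mathbb E_{n+2}^hV}\le\frac{\mathbb E_{n+4}V^{-(k-1)}}{v(n+3)}.$$
For $b=0$ and $\epsilon>0$, the function $h\cdot(\ell+\epsilon)=\det(\operatorname{diag}(Q,\epsilon)+\sum_iW_i)$ is a determinantal weight. In the same way,
$$\mathbb E_n(\ell+\epsilon)^k\le\mathbb E_{n+2}^h(\ell+\epsilon)^k\le(\Lambda(n+3)+\epsilon)\,\mathbb E_{n+4}(\ell+\epsilon)^{k-1}.$$
Iterate these recursions, use Lemma 2.2(a), and let $\epsilon\downarrow0$. This proves the moment bounds.

For (2.3), take $k=\lfloor\delta\mu/16\rfloor$. The bound is trivial if $k=0$. Otherwise, Markov's inequality and Lemma 2.2(b) bound the two tails by
$$[(1+\delta)(1-\delta/4)]^{-k}\qquad\text{and}\qquad[(1-\delta)(1+\delta/4)]^k.$$
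Each is at most $e^{-k\delta/3}\le e^{1/3}e^{-\delta^2\mu/48}$, and $2e^{1/3}<3$. ∎

## D Proofs of Theorem 3.1 and Corollary 3.3

*Proof of Theorem 3.1.* Let
$$H_{jk}=n_j\mathbf 1_{j=k}-m_jm_k\operatorname{Tr}[\Sigma_jK^{-1}\Sigma_kK^{-1}].$$
This symmetric matrix has nonpositive off-diagonal entries. By (1.2), its $j$-th row sum is at least $m_j>0$, so $H$ is invertible. With $g_j=m_jr_j/n_j$, equation (3.1) reads $(Hg)_j=m_jR_j(\theta^\star)$. This proves existence and uniqueness. Fix $i$ and put $a^\star=m_i^2r_i/n_i$.

**Part 1: reweighting one task.** Multiply the loss of task $i$ by $w\in[1,2]$, which amounts to scaling its data by $\sqrt w$. Let $\ell_w$ and $\Lambda_w$ be the resulting random and deterministic losses. Let $\alpha=X_i\hat\theta-Y_i$ be the residual at $w=1$. Then
$$(1-1/w)\|\alpha\|^2\le\ell_w-\ell_1\le(w-1)\|\alpha\|^2. \tag{D.1}$$
The upper bound comes from evaluating at $\hat\theta$. For the lower bound, put $e=X_i(\theta-\hat\theta)$. The weighted objective at $\theta$ is at least $\ell_1+\|e\|^2+(w-1)\|\alpha+e\|^2$, and minimizing over $e$ gives the claim.

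Let $\tilde m_j(w)$ be the coefficient of $\Sigma_j$ in the weighted matrix $K$. It satisfies (1.2), with the term $1$ replaced by $1/w$ in equation $i$. The Jacobian in $\log\tilde m$ at $w=1$ is $H$, so
$$\frac{d\log\tilde m_j}{dw}\Big|_{w=1}=m_i(H^{-1})_{ji}.$$
By the envelope theorem, the derivative of $\Lambda_w$ at $w=1$ is $m_ig_i=a^\star$.

To transfer (D.1) to $\Lambda_w$, consider the problem with covariances $\Sigma_j\otimes\mathrm{Id}_L$, models $\beta_j\otimes e_1$, penalty $LQ\otimes\mathrm{Id}_L$ and sample sizes $Ln$. Its effective sample sizes and deterministic losses are $L$ times the original ones. By Theorem 2.1 and Lemma 2.2(b), its $\mathbb E\ell_w/L$ tends to $\Lambda_w$ as $L\to\infty$.

In that problem, $\|\alpha\|^2\le\ell_1$, so $\mathbb E\|\alpha\|^2/L$ has a subsequential limit in $[0,\Lambda]$. Pass to the limit in (D.1). Letting $w\downarrow1$ identifies this limit as $a^\star$. Hence
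$$0\le a^\star\le\Lambda,\qquad(1-1/w)a^\star\le\Lambda_w-\Lambda\le(w-1)a^\star. \tag{D.2}$$

**Part 2: the training residual.** In the original problem, add an independent sample $(x,y)$ to task $i$. Mark the resulting quantities with a superscript $+$.

The smallest effective sample size of the weighted problem is at least $\mu/2$. To see this, apply Appendix A with $m^0$ equal to $m$ with its $i$-th entry divided by $w$. Theorem 2.1 and Lemma 2.2 then give
$$\mathbb E\ell_w^+=\Lambda_w+O(\Lambda/\mu).$$
Take $w=1+\mu^{-1/2}$, and compare (D.1) for the enlarged data with (D.2). We obtain
$$\mathbb E\|\alpha^+\|^2=a^\star+O(\Lambda/\sqrt\mu).$$

Rotating the rows of dataset $i$ preserves its law and the estimator. Hence $\alpha^+$ is spherically symmetric in $\mathbb R^{n_i+1}$. Its last coordinate $\eta$ therefore satisfies
$$\mathbb E\eta^2=\frac{a^\star+O(\Lambda/\sqrt\mu)}{n_i},\qquad\mathbb E\eta^4\le\frac{3\,\mathbb E(\ell_1^+)^2}{n_i^2}\le\frac{C\Lambda^2}{n_i^2}. \tag{D.3}$$
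Here we used $n_i\ge\mu$ and Theorem 2.3.

**Part 3: the test residual.** Put $\tau=\operatorname{Tr}[\Sigma_iK^{-1}]$, so that $1+\tau=n_i/m_i$. The Sherman–Morrison formula gives
$$x^\top\hat\theta-y=\frac{n_i}{m_i}\,\zeta\eta,\qquad\zeta=\frac{1+x^\top\hat\Sigma^{-1}x}{1+\tau}.$$

For $\mu\ge64$, Theorem 2.3 gives $\|V/v(n)-1\|_{L^4}\le C/\sqrt\mu$. Indeed, integrate (2.3) over $\delta\le1$, and on $\{V>2v(n)\}$ use Cauchy–Schwarz with the eighth moment bound. Applying this conditionally on $x$, with $\Sigma_0=xx^\top$, yields
$$\|x^\top\hat\Sigma^{-1}x-x^\top K^{-1}x\|_{L^4}\le C\tau/\sqrt\mu.$$
Since $m_i\Sigma_i\preceq K$, the moment bound for Gaussian quadratic forms gives
$$\|x^\top K^{-1}x-\tau\|_{L^4}\le C\|\Sigma_i^{1/2}K^{-1}\Sigma_i^{1/2}\|_F\le C\sqrt{\tau/m_i}.$$
Thus $\|\zeta-1\|_{L^4}\le C/\sqrt\mu$, and so $\|\zeta^2-1\|_{L^2}\le C/\sqrt\mu$. By (D.3) and Cauchy–Schwarz,
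$$\mathbb ER_i(\hat\theta)=\frac{n_i^2}{m_i^2}\,\mathbb E[\zeta^2\eta^2]=\frac{n_i}{m_i^2}\Big(a^\star+O(\Lambda/\sqrt\mu)\Big)=r_i+O\Big(\frac{n_i\Lambda}{m_i^2\sqrt\mu}\Big).\qquad∎$$

*Proof of Corollary 3.3.* For the lower bound, we may assume $\mathbb EV<\infty$. Then $\mathbb E\hat\Sigma^{-1}$ is finite, because $\Sigma_0\succ0$. With penalty $\lambda\,\mathrm{Id}$, (2.2) gives $K^\lambda(n+3)^{-1}\preceq\mathbb E\hat\Sigma^{-1}$. By (A.1), $n+3$ is admissible and $\mathbb EV\ge v(n+3)$. Summing (1.2) over the tasks gives
$$\sum_im_i(n+3)=\sum_in_i+3t-p\le N-p+3t.$$
By homogeneity and the definition of $v_\star$, we have $v(n+3)\ge v_\star/(N-p+3t)$.

For the upper bound, the vector $m=(N-p-4t)w$ solves (1.2) with
$$\nu_i=(N-p-4t)w_i+w_i\operatorname{Tr}[\Sigma_i\Sigma_w^{-1}].$$
These numbers sum to $N-4t$, so $n_i=3+\lceil\nu_i\rceil$ respects the budget. Since $n-3\ge\nu$, Theorem 2.1 and Lemma 2.2(a) give $\mathbb EV\le v(\nu)=v_\star/(N-p-4t)$. ∎
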